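# State Observation of Magnetic Levitation Systems under Excitation: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bobtsov, Pyrkin, Ortega and Vedyakov proposed observers for the flux, speed and position of magnetic levitation systems with one or two degrees of freedom, using only voltages and currents. We give a short proof of their main result, the existence of a globally convergent observer under an excitation condition. One argument covers both systems. A filtered copy of the mechanical dynamics stays proportional to the vector (1, speed, position). A determinant then gives the regression model for the flux, and two quotients give the mechanical coordinates. With known parameters, exact measurements and prescribed filter initial values, the estimates are exact after a finite time whenever the entries of the regressor are linearly independent. The original excitation condition implies this one. For one degree of freedom, the implication uses that a start-up term, which the original work sets to zero, is square integrable. This is automatic for bounded signals.

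## 1 Introduction

A magnetic levitation (MagLev) device supports a body without contact, and needs position feedback to do so. In sensorless operation the position has to be inferred from the voltages and currents of the coils. The difficulty is that each current is a product of two unknown quantities, a flux and an air gap.

Observers for the nonlinear models with one and two degrees of freedom (1-dof and 2-dof) were given in [1]; see also [2, 3]. There, the parameter estimation-based observer (PEBO) of [4] reduces the flux to an unknown constant, which is estimated by dynamic regressor extension and mixing (DREM) [5]. A speed observer and a position observer follow in cascade, and are analysed as if the flux were known. The two systems are treated separately. The hard step is the 1-dof regression model, obtained by three applications of the Swapping Lemma and a long expansion.

Later designs rest on other hypotheses. In [6] the 1-dof model is immersed in a state-affine system. The resulting regressor has fourteen entries, several of which vanish identically, so it must be pruned before it can be exciting. In [7] a two-coil axis is treated with the Swapping Lemma, assuming that the flux estimate never vanishes. In [8] state-affine systems with polynomial outputs are observed exactly by a matrix inversion, assuming that a lifted system is excited or observable. To our knowledge, none of these hypotheses has been derived from those of [1].

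Our proof rests on one identity, Proposition 1, which holds because two signals solve the same linear differential equation. It yields the 1-dof regression model, the speed and the position at once. The expansion, the two mechanical observers and the cascade are no longer needed. Some change of observer is in fact called for, because the convergence claim for the position observer of [1] is false as stated (Remark 4).

Several ingredients are borrowed. The flux parameterisation is from [4]. The regression models, and the relations behind (4) below, are from [1]. We keep these models on purpose, so that the hypothesis of [1] applies. We solve them with Kreisselmeier's extension [9], inverted as in [8]. Filtering a polynomial in an unknown constant is used for motors in [10]. Proposition 1 is related to the Swapping Lemma identities of [1, 7], and is a scalar-weight analogue of the zero-initialised information filter of [8]. The proofs do not rely on any result of these papers.

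Section 2 states the problem and Section 3 solves it. Section 4 deduces the result of [1], and Section 5 concludes. An appendix translates our 1-dof regressor into the notation of [1].

## 2 Model of the MagLev Systems and Problem Formulation

Consider one axis of motion driven by $n\in\{1,2\}$ coils. Set $S=1$ if $n=1$, and $S=\operatorname{diag}(1,-1)$ if $n=2$. The model is

$$
\dot\lambda=U-RI,\qquad \ddot Y=\frac{\lambda^\top S\lambda}{2km}-g,\qquad kI=c\lambda-YS\lambda. \tag{1}
$$

Here $\lambda,I,U\in\mathbb R^n$ are the fluxes, currents and voltages, $Y$ is the position, $g$ is the acceleration of gravity, and $R,m,k,c>0$.

The 1-dof system of [1] is the case $n=1$. The 2-dof system consists of two decoupled copies of the case $n=2$, with $g=0$ on the horizontal axis. It is therefore enough to study (1). We assume the following.

- **(A1)** The parameters are known, and $U$ and $I$ are measured exactly.
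- **(A2)** $U$ is Lebesgue measurable and locally bounded, and the trajectory exists for all $t\ge0$.

The main result of [1] is that there is a finite-dimensional observer, driven by $U$ and $I$, such that for every initial state of the plant

$$
\lambda,\Delta\notin\mathcal L_2\quad\Longrightarrow\quad
(\hat\lambda-\lambda,\ \hat v-\dot Y,\ \hat Y-Y)\to0. \tag{2}
$$

The signal $\Delta$ is the DREM determinant, recalled in Section 4. Filter start-up transients are set to zero throughout [1] (see its footnote 2). Stability of the loop closed through the observer is proved neither there nor here.

We write $p=d/dt$ and $W=\mu/(p+\mu)$, where $\mu>0$ is fixed. Filters start from zero unless an initial value is given.

## 3 State Observation of the 1-dof and 2-dof MagLev Systems

The construction has three parts.

- (i) A filter for the mechanical coordinates.
- (ii) The regression model for the flux.
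- (iii) The formulas for the estimates.

### 3.1 Filter for the mechanical coordinates

Let $\dot\psi=U-RI$, with $\psi(0)$ arbitrary. Then $\lambda=\psi+\theta$ for an unknown constant $\theta\in\mathbb R^n$. For a trial value $s\in\mathbb R^n$ of this constant, put

$$
\ell:=\psi+s,\qquad h:=S(c\ell-kI),\qquad f:=\frac{\ell^\top S\ell}{2km}-g.
$$

By (1),

$$
\ell=\lambda,\qquad h=Y\lambda,\qquad f=\ddot Y\qquad\text{at } s=\theta. \tag{3}
$$

Define the vectors $Z_j(t,s)=\operatorname{col}(A_j,B_j,C_j)$ by

$$
Z_0:=\operatorname{col}\big(\ell^\top\ell,\ \ \ell^\top\dot h-\dot\ell^\top h,\ \ \ell^\top h\big) \tag{4}
$$

and, for $j=1,2$,

$$
\dot Z_j=FZ_j+\mu(Z_{j-1}-Z_j),\qquad Z_j(0,s)=0,\qquad
F:=\begin{bmatrix}0&0&0\\ f&0&0\\ 0&1&0\end{bmatrix}. \tag{5}
$$

These equations can be run for all $s$ simultaneously. Both $Z_0$ and $f$ are polynomials in $s$ of degree at most two. Hence $A_j$ has degree at most two, $B_j$ and $C_j$ have degree at most four, and (5) is a finite chain of stable first-order filters for their coefficients.

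No current has to be differentiated. Since $B_0=\dot C_0-2\dot\psi^\top h$, we can generate $B_1$ as

$$
B_1=\beta+\mu C_0,\qquad \dot\beta=fA_1-\mu B_1-2\mu(U-RI)^\top h,\qquad \beta(0,s)=-\mu C_0(0,s).
$$

**Proposition 1.** *Consider the model (1) under (A1) and (A2), with the signals (4) and (5). At $s=\theta$,*

$$
Z_j=A_j\operatorname{col}(1,\dot Y,Y),\qquad j=0,1,2.
$$

**Proof.** Put $s=\theta$ and $x:=\operatorname{col}(1,\dot Y,Y)$. By (3), $Z_0=A_0x$ and $\dot x=Fx$. Suppose that $Z_{j-1}=A_{j-1}x$. The first row of (5) is $\dot A_j=\mu(A_{j-1}-A_j)$, so

$$
\frac{d}{dt}(A_jx)=F(A_jx)+\mu(Z_{j-1}-A_jx).
$$

Thus $A_jx$ and $Z_j$ solve the same linear equation, and both start from zero. ∎

### 3.2 Regression model for the PEBO of the flux

**Proposition 2.** *In the setting of Proposition 1, define*

$$
\begin{aligned}
n=2:&\quad P:=\tfrac1k(\ell_1h_2-\ell_2h_1), & \Phi(s)&:=\operatorname{col}(s_1,s_2,s_1s_2),\\
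n=1:&\quad P:=2km\mu\,(A_1B_2-A_2B_1), & \Phi(s)&:=\operatorname{col}(s,s^2,\dots,s^6).
\end{aligned}
$$

*Then $P(t,s)=\phi(t)^\top\Phi(s)-z(t)$, where $\phi$ and $z$ are continuous signals computed from $U$ and $I$, and*

$$
z=\phi^\top\Phi(\theta). \tag{6}
$$

**Proof.** For $n=2$ we have $P=I_2\ell_1+I_1\ell_2-\frac{2c}{k}\ell_1\ell_2$. For $n=1$ the degree of $P$ is at most $2+4$. This gives the stated form.

At $s=\theta$, each determinant is formed from two parallel vectors. Indeed, $h=Y\ell$ by (3), and $(B_1,B_2)=\dot Y\,(A_1,A_2)$ by Proposition 1. Hence $P(t,\theta)=0$. ∎

The constant factors in $P$ serve only to match the normalisation of [1].

### 3.3 Flux, speed and position observer

**Proposition 3.** *In the setting of Proposition 2, let $M:=W[\phi\phi^\top]$, $N:=W[\phi z]$ and $\delta:=e^{-7\mu t}$. Let $\hat\theta$ consist of the first $n$ entries of*

$$
\frac{\operatorname{adj}\{M\}\,N}{\max\{\det M,\ \delta\}},
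$$

*where $\operatorname{adj}$ is the adjugate, and define*

$$
\hat\lambda:=\psi+\hat\theta,\qquad
(\hat v,\hat Y):=\frac{\big(B_1(t,\hat\theta),\ C_1(t,\hat\theta)\big)}{\max\{A_1(t,\hat\theta),\ \delta\}}. \tag{7}
$$

*Assume that*

**(E)** *the entries of $\phi$ are linearly independent functions on $[0,\infty)$.*

*Then $(\hat\lambda,\hat v,\hat Y)=(\lambda,\dot Y,Y)$ for all sufficiently large $t$.*

**Proof.** By (6), $N=M\Phi(\theta)$, so $\hat\theta=\theta$ whenever $\det M\ge\delta$. If also $A_1(t,\theta)\ge\delta$, then (7) is exact by Proposition 1. We show that both inequalities hold for large $t$.

First, $\lambda\not\equiv0$. Otherwise $I\equiv0$ and $\ell=s-\theta$, so $P$ is divisible by $\ell_1\ell_2$ if $n=2$ and by $\ell^2$ if $n=1$. Differentiating in $s_1$ gives $\phi^\top\partial_{s_1}\Phi(\theta)\equiv0$, contrary to (E).

Next, $M$ and $A_1(t,\theta)=W[|\lambda|^2]$ are weighted integrals of continuous positive semidefinite signals. By (E), finitely many values of $\phi$ span the whole space. Hence both integrals are positive definite at some time $T$, and for $t\ge T$,

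$$
M(t)\succeq e^{-\mu(t-T)}M(T),\qquad A_1(t,\theta)\ge e^{-\mu(t-T)}A_1(T,\theta).
$$

Since $M$ has order at most six, $\det M$ and $A_1(t,\theta)$ are bounded below by a positive multiple of $e^{-6\mu t}$. They therefore eventually exceed $\delta$. ∎

**Remark 1.** The estimate $\hat\theta$ enters none of the observer's differential equations. It is only the point at which three polynomials are evaluated, which is why there is no cascade to analyse. The denominators never vanish, and the flux may cross zero. If $U$, $I$ and $\lambda$ are bounded, so are all observer states, because $\psi=\lambda-\theta$ and the remaining filters are stable.

**Remark 2.** Condition (E) can be met. For $n=2$, take $g=0$, $Y\equiv0$, and a flux that varies first along $\lambda_1=\lambda_2$ and then along $\lambda_1=-\lambda_2$.

For $n=1$, hold the flux at a level $L$ and write $\sigma=s-\theta$. Solving (5) gives

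$$
P\to(L+\sigma)^3\big[(L+\sigma)^3-L^3-2kmg\,\sigma\big].
$$

This limit has degree five in $L$, and the coefficient of $L^{6-j}$ has degree exactly $j$ in $\sigma$, for $j=1,\dots,6$. By Vandermonde's determinant, six distinct levels give six independent polynomials. So (E) holds if the flux dwells long enough at each of six levels in turn.

## 4 The Original Excitation Conditions

The regressor $\phi$ is that of [1]. For $n=2$, the proof of Proposition 2 gives $\phi=\operatorname{col}(\xi_2,\xi_1,-2c/k)$ with $\xi=I-\frac{2c}{k}\psi$. This is the regressor of [1, Section 3.2], with two entries interchanged. For $n=1$, see the Appendix.

To recall the definition of $\Delta$, fix $\rho,\kappa_j,\nu_j>0$, put $G_j:=\kappa_j/(p+\nu_j)$, and let

$$
\begin{aligned}
n=2:&\quad H:=\operatorname{col}(1,G_1,G_2), & \Omega&:=\big[H[\phi_1]\ \ H[\phi_2]\ \ H[\phi_3]\big],\\
n=1:&\quad H:=\tfrac{\rho p}{p+\rho}\operatorname{col}(1,G_1,\dots,G_4), & \Omega&:=\big[H[\phi_1]\ \cdots\ H[\phi_5]\big].
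\end{aligned}
$$

Then $\Delta:=\det\Omega$.

For $n=1$ the entry $\phi_6$ is left out. The leading coefficients in (5) give

$$
\phi_6=2\,W[1]\,W^3[1]-\big(W^2[1]\big)^2.
$$

This tends to $1$ exponentially, so $H[\phi_6]$ is an exponentially decaying start-up transient. Applying $H$ to (6) and multiplying by $\operatorname{adj}\{\Omega\}$ gives

$$
\operatorname{adj}\{\Omega\}H[z]=\Delta\operatorname{col}(\theta,\dots,\theta^5)+\theta^6\epsilon,
\qquad \epsilon:=\operatorname{adj}\{\Omega\}H[\phi_6]. \tag{8}
$$

The convention of [1] sets $\epsilon$ to zero. We need only $\epsilon\in\mathcal L_2$. This holds whenever $U$, $I$ and $\lambda$ grow at most polynomially, since $\Omega$ then does too.

**Proposition 4.** *Consider the model (1) under (A1) and (A2), with the observer (7). If $n=1$, let the neglected term $\epsilon$ be square integrable. Then, for all positive gains, every $\psi(0)$ and every initial state of the plant,*

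$$
\Delta\notin\mathcal L_2\quad\Longrightarrow\quad(\hat\lambda,\hat v,\hat Y)=(\lambda,\dot Y,Y)\ \text{ for all sufficiently large } t.
$$

*In particular, (2) holds.*

**Proof.** By Proposition 3, it suffices to show that $\Delta\in\mathcal L_2$ when (E) fails.

For $n=2$, a relation $\phi^\top d\equiv0$ with $d\ne0$ gives $\Omega d\equiv0$. Hence $\Delta\equiv0$.

For $n=1$, write the nontrivial relation as $\sum_{j=1}^5d_j\phi_j=\alpha\phi_6$. Here $d\neq0$, because $\phi_6\not\equiv0$. Applying $H$ gives $\Omega d=\alpha H[\phi_6]$, and therefore $\Delta\,d=\alpha\epsilon\in\mathcal L_2$. ∎

**Remark 3.** Other start-up terms are dropped in [1] as well; for instance, $W^j[1]$ is replaced by $1$. Under the convention of [1] they play no role. If they are kept, and the signals grow at most polynomially, they change $\Delta$ by an exponentially decaying term. The condition $\Delta\notin\mathcal L_2$ is then unaffected.

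**Remark 4.** The same identities settle the individual observers of [1]. With $\epsilon$ dropped, (8) and its analogue for $n=2$ give its gradient estimator the error equation $\dot{\tilde\theta}=-\gamma\Delta^2\tilde\theta$. This is the flux claim of [1]. With known flux, its mechanical observers take the form

$$
\dot{\hat v}=f+\gamma_Y(B_0-A_0\hat v),\qquad \dot{\hat Y}=\hat v+\mu_Y(C_0-A_0\hat Y),
$$

with gains $\gamma_Y,\mu_Y>0$. By Proposition 1, the errors $\tilde v=\dot Y-\hat v$ and $e=Y-\hat Y$ satisfy

$$
\dot{\tilde v}=-\gamma_Y|\lambda|^2\tilde v,\qquad \dot e=-\mu_Y|\lambda|^2e+\tilde v.
$$

The first equation gives the speed claim. The position claim of [1, Sections 3.4 and 4.4] is that $\lambda\notin\mathcal L_2$ forces $e\to0$, and this fails. Any smooth flux is produced by a suitable voltage, so we may take $|\lambda|^2=1/(\gamma_Y(1+t))$. Then $\lambda\notin\mathcal L_2$, but

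$$
\tilde v=\frac1{1+t},\qquad e\equiv\frac{\gamma_Y}{\mu_Y}
$$

is a solution. Proposition 4 recovers the position without a stronger excitation condition.

## 5 Concluding Remarks and Future Research

We have derived the observation result of [1], for both MagLev systems, from the proportionality $Z_j=A_j\operatorname{col}(1,\dot Y,Y)$. Under the excitation condition of [1] and its convention on transients, convergence takes place in finite time, and the hypothesis $\lambda\notin\mathcal L_2$ is not needed.

The following questions are not addressed here.

- Exactness relies on exact data and on the prescribed filter initial values. The open-loop integration of $\psi$ remains, and $M$ may approach a singular matrix if excitation stops. The effect of noise requires a separate study.
- It is the proof that has been simplified. For the 2-dof system, carrying polynomial coefficients takes more filter states than the design of [1].
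- Stability of a control loop closed through (7) remains to be analysed.

## Appendix: The 1-dof Regressor in the Original Notation

This appendix only confirms that the determinant of Section 4 is the one used in [1]. Appendix A of [1] works with the signals

$$
q_1=W[I\dot\psi-\psi\dot I],\qquad \omega_1=W[\dot I],\qquad q_2=km\,W[q_1],\qquad \omega_2=W[\omega_1].
$$

Its $\eta$ is our $\theta$, and its $\phi_1,\phi_2$ are our $A_1,A_2$. For $n=1$, (4) gives $B_0=k\big(I\dot\psi-(\psi+s)\dot I\big)$. The second row of (5) therefore reads

$$
\begin{aligned}
mB_1&=km\,q_1-s\,km\,\omega_1+\tfrac1{p+\mu}[mfA_1],\\
mB_2&=q_2-s\,km\,\omega_2+\tfrac{\mu}{(p+\mu)^2}[mfA_1]+\tfrac1{p+\mu}[mfA_2].
\end{aligned}
$$

So the two relations derived in [1] for $km\,q_1$ and $q_2$ are $mB_j=m\dot YA_j$, $j=1,2$. The momentum $m\dot Y$ is then eliminated between them and the result is made monic, which gives our $P$. The signals $\varphi^0_1,\dots,\varphi^0_5$ of [1] are the coefficients of this polynomial, that is, our $\phi_1,\dots,\phi_5$ up to the start-up terms of Remark 3. For example, replacing $W^j[1]$ by $1$ gives

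$$
\phi_5=4W[\psi]-2W^2[\psi]+4W^3[\psi],
$$

which is the printed $\varphi_5^0$. Where the displayed formulas of [1] contain misprints, such as $W[I]$ in place of $W[\dot I]$ in the definition of $\omega_1$, we follow its derivation.
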